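# The Price of Non-Confluence: whips, braids and the complexity of rating generalised Sudoku

Claude

*Autonomous unpublished manuscript*

**Abstract: Berthier's braid resolution theories are confluent, whereas a whip can destroy another whip. We ask how hard it is to apply whips in the right order. We answer for Sudoku on grids of arbitrary size, with resolution starting from the usual pencil marks (the entries have been propagated). For every fixed n ≥ 3, and also with no bound on length, it is NP-complete to decide whether a puzzle can be solved by whips of length at most n. For n ≤ 2 the problem is polynomial. More strongly, among puzzles that have a unique solution and can be solved by braids of length at most 3, it is NP-hard to distinguish those that whips of length at most 3 can solve from those that whips of any length cannot. We also show that one additional correct entry can raise the whip rating from 3 to infinity, and that puzzles of braid rating 3 have every whip rating from 3 to infinity.**

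**Keywords:** constraint satisfaction problem, resolution rule, whips, braids, confluence, resolution strategy, NP-completeness, Sudoku rating.

## I. INTRODUCTION

In [1, 2], Berthier proposed solving a Constraint Satisfaction Problem (CSP) by pattern-based resolution rules, chiefly whips and braids. A whip is a continuous chain, while a braid may resume from any earlier conclusion. The W rating (resp. B rating) of an instance is the least n such that whips (resp. braids) of length at most n can solve it.

Braid theories are confluent [2], so the order of the eliminations is irrelevant. The proof fails for whips at one point, when a left-linking candidate is eliminated. Our question is what this one failure costs. Can a bad choice of whip always be repaired with longer whips? If not, can good choices be found efficiently?

The evidence from 9×9 Sudoku suggests that the cost is small. Berthier's book [3, chapter 5] gives a braid of length 3 that is not a whip, and a puzzle for which one order of eliminations needs length 4 and another needs length 5. Some puzzles can be solved by braids and not by whips [2]. But these cases are exceptional, and in practice the W rating found along one resolution path is a good approximation of the B rating [3, section 6.6]. We know of no earlier worst-case analysis.

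We prove the following for grids of arbitrary size, with resolution starting from the usual pencil marks: 1) it is NP-hard to distinguish W = 3 from W = ∞, even when B = 3; 2) length 3 is the exact threshold both for NP-completeness and for the loss of confluence, and longer whips never restore confluence; 3) a correct hint can take a puzzle from W = 3 to W = ∞; 4) every W rating from 3 to ∞ occurs with B = 3. Our puzzles are large and are not claimed to be minimal, so the 9×9 statistics are unaffected.

These results do not follow from the NP-completeness of Sudoku [4], since all our puzzles can be solved in polynomial time and whips of length 3 are easy to list. The closest result we know is due to Cooper [5]: finding an optimal sequence of certain strengthened substitution operations in a binary CSP is NP-hard. Those operations may discard solutions, whereas whips only draw logical consequences.

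Section II recalls the definitions. Section III shows how to prescribe the candidates of a puzzle. Sections IV and V associate a puzzle with a Boolean formula, section VI limits what whips can do in it, and section VII proves the theorems.

## II. WHIPS AND BRAIDS IN A GENERAL CSP

*A. Definitions and conventions*

As in [3], a *label* is a potential candidate, and we identify a variable with the set of its labels. In Sudoku, a label is a number in a cell. It belongs to four variables: its cell variable, and the row, column and block variables of its number. Two different labels are *linked* if they share a variable. A label is *compatible* with a set if it is linked to none of its elements.

We describe a state by the set K of labels that have not been eliminated, values included.

Definition: a *whip* of length n in K, with target R₀ ∈ K, consists of variables V₁, …, Vₙ and labels L₁, R₁, …, Lₙ₋₁, Rₙ₋₁, Lₙ of K such that:

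– for k ≤ n, Lₖ belongs to Vₖ and is linked to Rₖ₋₁;

– for k < n, Rₖ is the only label of Vₖ ∩ K compatible with {R₀, …, Rₖ₋₁}, and it is different from R₀, …, Rₖ₋₁;

– no label of Vₙ ∩ K is compatible with {R₀, …, Rₙ₋₁}.

It is written {L₁ R₁} - {L₂ R₂} - … - Lₙ and it eliminates its target. In a *braid*, Lₖ may instead be linked to any of R₀, …, Rₖ₋₁.

The labels Rᵢ are pairwise unlinked. It follows that

(1) Vₖ contains none of R₀, …, Rₖ₋₁.

In [2], all the labels of a whip must also be different candidates. The patterns we exhibit satisfy this, and our impossibility proofs do not use it.

The Basic Resolution Theory BRT asserts a label that is alone in a variable (Singles), eliminates the labels linked to a value (ECP) and detects contradictions. The theory Wₙ (resp. Bₙ) adds the whips (resp. braids) of length at most n, for 1 ≤ n ≤ ∞. These theories are called Lₙ and Mₙ in [2]. A theory *solves* an instance if some resolution path in it reaches a solution [1]. The rating is ∞ if there is no such path for any n.

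Throughout, **resolution starts from the usual pencil marks**: the labels linked to an entry have already been eliminated. The entries then play no further role, and we omit them from K. From there, the rules may be applied in any order. An elimination by ECP after a Single is a whip of length 1 in the above sense. In impossibility proofs, we may therefore regard every elimination as made by a whip.

*B. Two elementary lemmas*

The first is known [3, chapter 5].

***Lemma 1: for n ≤ 2, Wₙ and Bₙ allow the same eliminations.***

Proof: the case n = 1 is immediate. Consider a braid of length 2. If all the labels of V₂ ∩ K are linked to the target, V₂ gives a whip of length 1. Otherwise one of them is linked to R₁ and not to the target, and taking it as L₂ gives a whip. qed.

Definition: a set Ω ⊆ K of pairwise unlinked labels *handles* a variable V if V meets Ω, or if V ∩ K contains two labels compatible with Ω.

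***Lemma 2: if Ω contains the target of a whip of length n and handles V₁, …, Vₖ, then k < n and R₁, …, Rₖ ∈ Ω. In particular, Ω cannot handle all the variables of the whip.***

Proof: suppose R₀, …, Rᵢ₋₁ ∈ Ω, with i ≤ k. At most one label of Vᵢ ∩ K is compatible with them, so Vᵢ must meet Ω. Its label in Ω is compatible with them. Hence i < n and this label is Rᵢ. qed.

## III. PRESCRIBING THE CANDIDATES OF A SUDOKU PUZZLE

*A. Frames*

An N²×N² grid has N *bands* of N rows and N *stacks* of N columns. We first work with an unlimited supply of bands, stacks, rows, columns and numbers, and we choose N at the end.

Definitions: given a finite set Λ of labels, a variable is *open* if it meets Λ. The set Λ is *closed* if it contains every label whose four variables are open. A *frame* is a closed set whose labels are declared *true* or *false*, with exactly one true label in each open variable.

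The next lemma plays the role of Evans' embedding theorem for Latin Squares [6]. See [7] for the completion of Sudoku rectangles.

***Lemma 3: from a frame Λ with t labels, one can compute in polynomial time an N²×N² puzzle, with N = O(t²), whose initial candidates are exactly Λ. The true labels complete its entries to a solution.***

Proof: let D be the smallest vector space over 𝔽₂ with at least t elements, let M = D×D×𝔽₂ and let N = |M|. Index the rows by (a, a′) ∈ M², with a the band, and the columns by (b, b′) ∈ M², with b the stack. Take M² as the set of numbers. Then

g(a, a′, b, b′) = (a + b′, a′ + b)

is a complete Sudoku grid.

Give the bands of Λ different indices in D×0×0, and give all the rows of Λ different second indices in 0×D×0. Do the same for stacks and columns. Represent the numbers of Λ by different pairs (u, v) in which both u and v have last coordinate 1. Then g is injective on the cells of Λ, and its values there are not numbers of Λ.

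Consider a true label, with cell e = (a, a′, b, b′) and number m = (u, v). Put (α, β) = m + g(e). The translations by

(0, 0, β, α), (α, β, 0, 0), (0, β, 0, α)

preserve rows, columns and blocks respectively, and each adds (α, β) to g. Let Q(e) be the orbit of e under the group they generate. Its cells hold m or g(e), and any row, column or block that meets it does so in one cell of each kind. Exchanging the two numbers on Q(e) therefore gives a Sudoku grid with m in e.

These orbits are pairwise disjoint. Indeed, as g(e) determines e, two of them could meet only if they had the same m, and only in a cell holding m. The cells of Q(e) holding m lie in the rows

(a, a′), (b′ + u, b + v), (a, b + v), (b′ + u, a′).

The last coordinates distinguish these four types. A coincidence within one type would put two true labels with number m in the same row, column or block, which is impossible.

Make all the exchanges, then erase the cells of the true labels. The variables without an entry are exactly the open ones. As Λ is closed, the candidates are exactly Λ. qed.

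*B. Pendant labels*

Definition: to add a *pendant label* in an open variable U is to add a label of U with:

– a new number, if U is a cell variable;

– a new column in a new stack, if U is a row variable;

– a new row in a new band, if U is a column variable;

– a new row and a new column through the block, if U is a block variable.

Its three other variables are newly open. This operation preserves closedness. A label lying in one of these three variables uses the new number, stack, band, row or column, and the pendant label is the only such label with four open variables.

A union of frames that use disjoint bands and disjoint stacks is also a frame, even if they use the same numbers.

*C. Wires*

Gluing together patterns that have two possible states is a classical technique, used by Holyer [8] and Colbourn [9]. We use the following one to trap whips.

```
 m*  .  |  .   .  |  ω   .
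 .   ω  |  .   .  |  .   m
--------+---------+--------
 .   .  |  ω   .  |  m   .
 .   .  |  .   m* |  .   ω
--------+---------+--------
 ω   .  |  m   .  |  .   .
 .   m  |  .   ω  |  .   .
```
Figure 1: A wire. The lines separate bands and stacks.

Definition: take two labels of a frame with the same number m, in different bands and different stacks. They may be true or false, and they are starred in Figure 1. The number ω, the third band, the third stack, and all rows and columns without a star are new. The *wire* with these two *ends* adds:

– ten true labels, those shown without a star;

– twelve false labels, given by the other number of {m, ω} in each of the twelve cells shown.

The ends are not counted as labels of the wire. Their eight variables are its *ports*. The other variables of its labels are its *private* variables. A *cable* consists of three wires with the same ends.

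The following properties can be read from the figure. Each port contains exactly one label of the wire, which is false. No label of the wire lies in two ports. Each private variable is newly open and contains exactly two labels, one true and one false. We shall never add anything to a private variable.

***Lemma 4: adding a wire to a frame gives a frame. Once a false label of the wire is eliminated, BRT asserts all its true labels and eliminates all its false ones.***

We then say that the wire *collapses*.

Proof: consider a label with four open variables, at least one of them newly open. If its cell is one of the ten new cells, its row or its column is new. Its number is then m or ω, and it belongs to the wire. If its cell was already open, its number is ω. Its row and its column must then contain stars and ω must occur in its block, so it lies in a starred cell and belongs to the wire. This proves closedness.

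The twelve labels with number ω are connected through private variables, and every other label of the wire shares a private cell variable with one of them. Singles and ECP propagate along this connected graph of bivalue variables. qed.

## IV. A SWITCH MADE OF WHIPS OF LENGTH 3

*A. Two whips that destroy each other*

Definition: a *layer* is a set of sixteen labels with the same number, placed as in Figure 2. The labels Z and Z′ are *partners*. The other fourteen are *inner* labels.

```
 Z   .   .   |  .    A′   .
 .   A   .   |  Z′   .    .
 .   .   C   |  .    .    .
 .   .   .   |  .    .    C′
-------------+---------------
 E1  .   F1  |  .    .    .
 E2  .   F2  |  .    .    .
 .   .   .   |  E1′  .    F1′
 .   .   .   |  E2′  .    F2′
-------------+---------------
 X   .   .   |  X′   .    .
```
Figure 2: A layer.

The *strong* variables of the layer are the row variable {X, X′} and the four block variables

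G = {Z, A, C}, G′ = {Z′, A′, C′},

H = {E₁, E₂, F₁, F₂}, H′ = {E₁′, E₂′, F₁′, F₂′}.

We shall never add a label to a strong variable. Exchanging primed and unprimed labels is a symmetry of the layer.

The variables {X, X′}, G′ and H′ give a whip and a braid with target Z:

(2) whip: {X X′} - {Z′ C′} - F₁′,

(3) braid: {X X′} - {A′ C′} - F₁′.

Here Z is linked to X and A′, X′ is linked to Z′, E₁′ and E₂′, and C′ is linked to F₁′ and F₂′. The whip needs Z′ as a left-linking candidate, while the braid remains valid without Z′. Symmetrically, the whip with target Z′ needs Z.

*B. Switches*

Definition: a *switch* consists of three layers, with numbers 1, 2 and 3, and two labels S and S′ with number 0. The layers share their bands, their stacks, and the rows and columns of Z and Z′. Every other row or column belongs to one layer only. The labels S and S′ lie in the cells of Z and Z′. This gives two further strong variables, the *output cells*

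{S, Z₁, Z₂, Z₃} and {S′, Z₁′, Z₂′, Z₃′},

where the index denotes the layer. All the other open variables are *weak*.

A switch is closed, because each of its cells other than the output cells has a row or a column in which only one number occurs. A weak variable meets the switch either in S alone, or in S′ alone, or within one layer.

Definition: a *local solution* of a layer is a set of five pairwise unlinked inner labels, one in each of its strong variables.

***Lemma 5: each inner label belongs to a local solution. Each weak variable of a layer is disjoint from some local solution.***

Proof: for any i and k in {1, 2}, the union of {X, A, Fᵢ} with any one of

{C′, Eₖ′}, {A′, Fₖ′}, {A′, Eₖ′}

is a local solution. These sets and their symmetric images cover the inner labels.

Up to symmetry, the inner labels of a weak variable are contained in {A′}, in {X′, E₁′, E₂′}, in {C′, F₁′, F₂′} or in {Eₖ′, Fₖ′}. The first three sets are avoided by the three displayed choices respectively. The last is avoided by using the other value of k. qed.

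*C. Auxiliary labels*

Declare true the labels S and S′, together with X, A, F₁, A′ and F₁′ in each layer. The other labels of the switch are false.

Definition: to *equip* a switch, add a pendant label in each weak variable. If the variable already has a true label, the new label is false and is called a *helper*. Otherwise it is true and is called an *anchor*. Then add a true pendant label, also called an anchor, in each of the three other variables of each helper.

Definition: a *junction* consists of one false label, its *centre*, and a true pendant label, again called an anchor, in each of the four variables of the centre. The anchor in the cell of the centre has number 1 if the centre has number 0, and number 0 otherwise.

Equipped switches and junctions are frames. Helpers, anchors and centres are *auxiliary* labels, and their variables are *auxiliary* variables. Each weak variable contains exactly one auxiliary label. An auxiliary label lies in at most one weak variable and in no strong one.

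## V. THE PUZZLE ASSOCIATED WITH A FORMULA

*A. Construction*

Let φ be a non-empty conjunction of clauses, each made of three literals that need not be different. Take the following components, on disjoint bands and disjoint stacks.

– For each Boolean variable x, take a copy of the equipped switch. All copies use the same numbers. Assign the two output cells to the literals x and ¬x. For a literal ℓ, write S(ℓ) for the true label of its output cell and h(ℓ) for the helper in the row variable of S(ℓ). The three false labels of the cell are the *Z-labels* of ℓ.

– For each clause c, take a junction whose centre T(c) has number 0. Its three anchors with number 0 are the *inputs* of c, one for each of its literals.

– For each number m occurring in the equipped switch, take two *release junctions* whose centres have number m. In each, choose one anchor with number 0 and call it the *gate*.

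An anchor that is neither an input nor a gate is *ordinary*. Now add a cable:

1) from each input to h(ℓ), where ℓ is its literal;

2) from each gate to each T(c);

3) from each helper and each ordinary anchor to the centre of one release junction, chosen with the same number and in another component.

Each cable joins two different components, at most one of which is a switch. Hence at most one port of any wire is a weak variable.

The result is a frame Λ of size linear in that of φ. Each open variable is of exactly one kind: strong, auxiliary or private. Let P(φ) be the puzzle given by Lemma 3. As the true labels form a solution, none of them is ever eliminated.

*B. What Singles can do*

***Lemma 6: suppose that, at some point of a resolution path, each clause has a literal whose three Z-labels have been eliminated. Then BRT completes the solution.***

Proof: we use two facts. A wire collapses once the true label of one of its ports is asserted. An anchor can be asserted once all the wires ending at it have collapsed, because three of its variables contain only itself and labels of these wires.

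For each literal ℓ in the hypothesis, S(ℓ) is asserted and the cables at h(ℓ) collapse. Thus an input of each clause is asserted, and all the cables of type 2 collapse. The gates are then asserted, and all the cables of type 3 collapse.

Next, the ordinary anchors are asserted. They include the anchors of every helper, so the remaining cables collapse and the remaining inputs are asserted. ECP eliminates all helpers and centres. Each true inner label is now alone in its cell, and each S(ℓ) is alone in its row variable. qed.

## VI. WHAT NO WHIP CAN DO

We must now control whips of arbitrary length. The idea is that a whip which enters a suitable wire cannot leave it. It can therefore never dispose of two wires of a cable, and the ports of that cable are useless to it.

*A. Mute variables*

Fix a clause c* and a set of *blocked* literals that contains all the literals of c*.

Definitions: the *pending* labels are:

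– the true inner labels;

– the labels S(ℓ) with ℓ blocked;

– all the anchors except the inputs of the clauses other than c*.

An auxiliary variable is *mute* if its true label is pending. A wire is *protected* if its eight ports are mute.

***Lemma 7: every mute variable is a port of at least three protected wires. If U is a weak variable of a layer, then the four variables of the auxiliary label in U are mute, and every wire with port U is protected.***

Proof: the following labels have four mute variables: the pending anchors, the centres of the release junctions, T(c*), and the helpers whose weak variable is mute. The last group includes h(ℓ) for ℓ blocked.

A mute variable contains a pending anchor or one of these helpers. That label is joined by a cable to another label of the list: to some h(ℓ) with ℓ blocked if it is an input, to T(c*) if it is a gate, and to the centre of a release junction otherwise. This proves the first statement.

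The true label of U is an inner label or an ordinary anchor, so U is mute. The auxiliary label in U is therefore in the list, and its only cable is of type 3. qed.

Choose two of the three Z-labels of each blocked literal and call them *guards*. The *protected labels* are the inner labels, the guards and the labels of the protected wires. In the rest of this section, K ⊆ Λ is any set containing all the true labels and all the protected labels.

***Lemma 8: in a whip in K with a false target, no variable is mute. If some Rᵢ is a true label of a protected wire, then all the later right-linking labels are true labels of the same wire.***

Proof: suppose Rᵢ is a true label of a protected wire. Its four variables are private, so Lᵢ₊₁ is a false label of this wire. If Vᵢ₊₁ is not mute, it is a private variable of the wire, and Rᵢ₊₁ (if it exists) is its true label. Thus the second statement follows from the first.

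Suppose now that Vₖ is the first mute variable. By the same argument, at most one protected wire has a true label among R₀, …, Rₖ₋₁. By Lemma 7, Vₖ contains false labels of two other protected wires. Each is linked only to labels of Vₖ and to true labels of its own wire. By (1), both are compatible with {R₀, …, Rₖ₋₁}. This contradicts the definition of a whip. qed.

*B. The protection lemma*

***Lemma 9: if a protected label Y is the target of a whip in K, then Y is a guard, the whip has length at least 3, and the partner of Y is in K.***

Proof: Y is false, by Lemma 2 applied to the set of true labels. So the whip has no mute variable.

Let Ω₀ be the set of true labels that are not pending. It meets every private variable, every auxiliary variable that is not mute, and the output cell of every unblocked literal. None of its labels is linked to an inner label or to a guard. Every remaining strong variable contains two inner labels or two guards. Thus Ω₀ handles all the open variables that are not mute.

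For a local solution σ of a layer, let σ⁺ be σ together with the labels S and S′ of its switch. This set meets the strong variables of the layer and both output cells. It is linked to no inner label of another layer and to no guard of another switch.

*Case 1: Y is an inner label.* By Lemma 5, choose σ containing Y. Then Ω₀ ∪ σ⁺ is pairwise unlinked and handles all the open variables that are not mute. This contradicts Lemma 2.

*Case 2: Y is a false label of a protected wire.* Obtain Ω₁ from Ω₀ by replacing the true labels of this wire with its false labels. As the true labels of the ports are pending, Ω₁ is pairwise unlinked. It meets every variable that Ω₀ meets.

If no port is a weak variable of a layer, no label of Ω₁ is linked to an inner label or a guard, and we take Ω = Ω₁. Otherwise let U be that port, which is the only weak one. By Lemma 5, choose a local solution σ of that layer disjoint from U, and take Ω = Ω₁ ∪ σ⁺. In both cases Ω is pairwise unlinked, contains Y and handles all the open variables that are not mute. This again contradicts Lemma 2.

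*Case 3: Y is a guard.* By symmetry, Y is the label Z of some layer. With the notation of this layer, put

Ω = Ω₀ ∪ {Z, X′, C′, S′}.

This set is pairwise unlinked. It meets {X, X′}, G, G′ and both output cells. It handles H, because F₁ and F₂ are compatible with it. Hence it handles every open variable that is not mute, except H′.

By Lemma 2, the whip uses H′. If Vₖ is its first occurrence, then R₀, …, Rₖ₋₁ ∈ Ω. The only label of Ω linked to E₁′ or E₂′ is X′, and the only one linked to F₁′ or F₂′ is C′. At most one label of H′ can be compatible with {R₀, …, Rₖ₋₁}, so both X′ and C′ must have occurred:

{Rᵢ, Rⱼ} = {X′, C′}, with 1 ≤ i < j < k.

In particular, the length is at least 3.

Suppose now that Z′ ∉ K. The label Lᵢ₊₁ shares a variable with Rᵢ, and there are three possibilities.

– It is auxiliary. Then Vᵢ₊₁ is mute by Lemma 7, which is impossible.

– It belongs to a wire. This wire is protected by Lemma 7. So Vᵢ₊₁ is private and Rᵢ₊₁ is a true label of the wire. By Lemma 8, so is Rⱼ, which is impossible.

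– It belongs to the layer. Then it is X, E₁′ or E₂′ if Rᵢ = X′, and it is A′, F₁′ or F₂′ if Rᵢ = C′. The variable Vᵢ₊₁ is strong, since the weak variables of the layer are mute, and by (1) it does not contain Rᵢ. This excludes X and A′ and forces Vᵢ₊₁ = H′, although i + 1 < k.

Therefore Z′ ∈ K. qed.

Notice that a resolution path which eliminates no protected label cannot solve the puzzle. Protected wires exist by Lemma 7, and all the variables of their true labels remain bivalue.

## VII. THE PRICE OF NON-CONFLUENCE

All the statements of this section concern Sudoku on grids of arbitrary size, with resolution starting from the usual pencil marks.

*A. The gap theorem*

***Theorem 1: the puzzle P(φ) can be computed in polynomial time, has a unique solution and has B rating 3. Its W rating is 3 if φ is satisfiable, and ∞ otherwise. It is therefore NP-hard to distinguish these two W ratings.***

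Proof: the braid (3) and its symmetric image eliminate all the Z-labels. By Lemma 6, B₃ solves P(φ), so the solution is unique.

Block all the literals, with any choice of c* and of guards. By Lemma 9, W₂ eliminates no protected label and does not solve the puzzle. By Lemma 1, neither does B₂. Thus the B rating is 3 and the W rating is at least 3.

Suppose φ has a satisfying assignment. In each switch, eliminate the three Z-labels of the true literal, using the whip (2) or its symmetric image. Each layer is used once, so none of these whips affects another. By Lemma 6, W₃ solves P(φ).

Suppose φ is unsatisfiable, and consider any resolution path in W∞. Say that a Z-label *outlasts* its partner if it is never eliminated on this path, or is eliminated after its partner. In each layer, at least one of the two partners outlasts the other. As there are three layers, one of the two literals of each switch has two Z-labels that outlast their partners. Block one such literal in each switch, with these two labels as guards.

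Making the blocked literals false defines a truth assignment. It falsifies some clause c*, all of whose literals are therefore blocked. By Lemma 9, the first protected label eliminated on the path would be a guard whose partner is still present. The choice of the guards excludes this. So no protected label is eliminated, and the path does not solve P(φ). qed.

Remark: the theorem also holds if BRT is given priority over whips, as is usual. Only the satisfiable case needs checking. Before one of the prescribed whips, block the literals whose three Z-labels have not all been eliminated by the earlier ones. If no clause is entirely blocked, Lemma 6 applies.

Otherwise, suppose that a pending label or a label of a protected wire has been asserted, and consider the first such assertion. Until then, ECP has eliminated no inner label, no Z-label of a blocked literal and no label of a protected wire. With Lemma 7, this leaves at least two labels in each variable of the asserted label, a contradiction. So ECP has eliminated none of these labels, and the next whip is still available.

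*B. The threshold*

***Theorem 2: deciding whether Wₙ solves a puzzle is polynomial for n ≤ 2. It is NP-complete for each fixed n with 3 ≤ n ≤ ∞, even for puzzles with a unique solution and B rating 3.***

Proof: for n ≤ 2, use Lemma 1 and the theorem of [2] that each Bₙ is confluent. It is enough to apply the rules in any order until none applies.

For n ≥ 3, hardness follows from Theorem 1. A resolution path is a certificate of polynomial size, since each step asserts or eliminates a label and the right-linking labels of a whip are all different. qed.

*C. Irreparable moves and harmful hints*

***Theorem 3: there is a puzzle of W rating 3 such that: 1) two eliminations by whips of length 3 lead to a state from which W∞ cannot reach the solution; 2) adding one entry from its solution gives a puzzle of W rating ∞. In particular, no resolution theory containing W₃ and contained in W∞ is confluent.***

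Proof: take P(φ) for φ = (x ∨ x ∨ x), with x assigned to the unprimed output cell. Block x alone, with guards Z₁ and Z₂.

For 1), eliminate Z₁′ and Z₂′ by the whips symmetric to (2). For 2), give S′ as an entry, keeping it in K as a value. The labels linked to S′ are Z₁′, Z₂′, Z₃′, some helpers and some labels of unprotected wires.

In both cases, all the protected labels remain and the partners of both guards are gone. By Lemma 9, no protected label can ever be eliminated. Finally, the path in 1) cannot be extended to meet a path that reaches the solution. qed.

*D. All the intermediate ratings*

***Theorem 4: for each w with 3 ≤ w ≤ ∞, there is a puzzle with B rating 3 and W rating w.***

Proof: Theorem 1 covers w = ∞. For w finite, we use one more component, with rows and columns indexed from 0 to w. Rows 0 and w share a band, columns 0 and w share a stack, and every other row or column has its own band or stack.

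Put labels Iᵢ in cell (i, i−1) and Jᵢ in cell (i, i), for 1 ≤ i ≤ w, and Z in cell (0, 0), all with number 1. Put S, with number 0, in cell (0, 0). This set is closed. Its strong variables are the w row variables {Iᵢ, Jᵢ} and the output cell {S, Z}. Its weak variables with more than one label are {Z, I₁}, the pairs {Jᵢ, Iᵢ₊₁}, and {J_w, Z}.

Treat the labels with number 1 as a layer whose inner labels are the Iᵢ and Jᵢ. Its local solutions

{I₁, …, Iᵢ, Jᵢ₊₁, …, J_w}, for 0 ≤ i ≤ w,

satisfy both statements of Lemma 5. Declare S and the Jᵢ true, and equip the component as in section IV.C.

Now apply section V to (x ∨ y ∨ y) ∧ (¬x ∨ y ∨ y). Use a switch for x and the new component for y, with release junctions for the numbers of both. The only Z-label of y is Z. Lemmas 6, 7 and 8 hold with the same proofs.

Braids of length 3 eliminate the Z-labels of both x and ¬x, so B₃ solves the puzzle. The whip {I₁ J₁} - {I₂ J₂} - … - I_w eliminates Z, so the W rating is at most w.

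Consider a path using only whips shorter than w. Block y, with Z as its only guard. Also block one of x and ¬x, with guards that outlast their partners. One of the two clauses is then entirely blocked.

In the proof of Lemma 9, Ω₀ handles {S, Z}, because both labels are compatible with it. Taking σ⁺ = σ ∪ {S} in the new component, that proof applies unchanged except to two kinds of target: Z itself, and a false label of a protected wire with a port containing S.

In these two cases, the whip omits some row variable {Iᵢ, Jᵢ}, since it is shorter than w. Add the labels

Z, J₁, …, Jᵢ₋₁, Iᵢ₊₁, …, I_w

to Ω₀ in the first case and to Ω₁ in the second. The resulting set is pairwise unlinked and contains the target. It handles every open variable that is not mute, except the omitted one. This contradicts Lemma 2.

Hence no protected label is eliminated, and the W rating is exactly w. As w ≥ 3, Lemma 1 shows that the B rating is exactly 3. qed.

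*E. Comments on resolution strategies*

Unless P = NP, Theorem 1 excludes any polynomial-time algorithm that finds a whip solution for every puzzle of W rating 3, even if it may use whips of any length. It also excludes any polynomial-time approximation of the W rating that is finite exactly when this rating is finite.

Braids behave quite differently. Solvability by Bₙ is polynomial for each fixed finite n, by confluence. Solvability by B∞ is polynomial too, since braids make exactly the eliminations of Trial-and-Error [2]. A solver that prefers whips but accepts braids of the same length, as suggested in [2], keeps these guarantees. The hardness comes from requiring every step to be a continuous chain.

## VIII. CONCLUSION

The confluence proof for braids fails for whips in a single case. In Sudoku of arbitrary size, started from the usual pencil marks, this case is harmless up to length 2. From length 3 on, it makes the choice of a resolution path NP-hard, and longer whips cannot always repair a wrong choice. The close agreement of the W and B ratings on random 9×9 puzzles thus has no worst-case counterpart over all grid sizes.

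Our switch relies on the intersections of blocks with rows and columns. We have not determined the corresponding threshold for Latin Squares, nor whether the gap theorem remains true for minimal puzzles.
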